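# Group Comprehension with and without Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Naumov and Ros axiomatized individual knowledge and comprehension and asked whether their system is decidable. This paper extends both modalities to distributed and common forms for finite groups. For every choice of modalities from this family, it gives a logical system that is sound and complete for finite models with two meanings per state, and it determines exactly which choices admit strong completeness. Satisfiability is always decidable in exponential time. For the original language, it is NP-complete with one agent and PSPACE-complete with two or more.

## Introduction

On September 23, 1999, NASA lost the Mars Climate Orbiter as it arrived at the planet. The investigation traced the loss to a file of thruster impulses. One team produced the numbers in pound-force seconds, and another read them as newton-seconds (NASA 1999). The same line of the file had two meanings, and the information needed to notice the problem was spread across a group.

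Naumov and Ros (2021) proposed a logic for reasoning about ambiguous sentences. In their semantics, an agent *comprehends* a sentence if, in each state that she considers possible, all meanings give the sentence the same truth value. Their main theorem is the completeness of ten axioms for the knowledge and the comprehension of individual agents. They left completeness for finite models and decidability open.

We answer both questions as part of a more general result. We allow knowledge and comprehension to be individual, distributed, or common, and we call any set of such modalities a *signature*. Groups are finite, and each state has at least one meaning. We prove the following.

1. **Every signature has a sound and complete logical system.** An unprovable formula of length $n$ fails in a model with two meanings per state and at most $4^{n^2}$ states. In the original language, $4^n$ states suffice (Theorems 2 and 3).
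2. **Strong completeness is possible exactly for the signatures that we call tame** (Theorem 4). Tameness is an explicit condition on the groups in the signature. It holds for the original language and for every language without knowledge. In particular, common comprehension on its own requires no induction principle, even alongside individual comprehension.
3. **Satisfiability is always in EXPTIME.** We classify it as NP-, PSPACE-, or EXPTIME-complete for the original language, and for each finite signature in which one of the two kinds of modality is available for all subscripts in use (Theorem 5).

We begin with the models, the language, an example, and the related work. After showing that group comprehension adds expressive power, we state the axioms and verify their soundness. We then introduce an auxiliary class of structures, called networks, and use it to prove the three results in the order listed.

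## Epistemic Model with Meanings

Fix a nonempty countable set $\mathcal A$ of agents and a countably infinite set of propositional variables.

**Definition 1** (Naumov and Ros 2021). A *model* consists of a set $W$ of states, an equivalence relation $\sim_a$ on $W$ for each agent $a$, a nonempty set $M_w$ of meanings for each state $w$, and a set $\pi_w(p)\subseteq M_w$ for each state $w$ and variable $p$. It is a *two-meaning model* if $M_w=\{0,1\}$ for all $w$.

The original definition does not require $M_w$ to be nonempty. This makes no difference for the original language, where states without meanings can be deleted without changing any truth value.

**Definition 2.** A *group* is a finite nonempty set of agents. A *view* is a finite nonempty set of groups, none of which contains another. For a group $G$, let ${\sim_G}=\bigcap_{a\in G}{\sim_a}$. For a view $\alpha$, let $\sim_\alpha$ be the transitive closure of $\bigcup_{G\in\alpha}{\sim_G}$. We write $\alpha\le\beta$ if each group in $\alpha$ has a subset that belongs to $\beta$.

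We identify agent $a$ with group $\{a\}$, and group $G$ with view $\{G\}$. Thus, $G\le H$ means $H\subseteq G$. The view $ab=\{\{a,b\}\}$ represents the distributed information of two agents. The view $a+b=\{\{a\},\{b\}\}$ represents their common information.

**Lemma 1.** *Relation $\le$ is a partial order, and*

1. *$\alpha\le\beta$ iff $G\le\beta$ for each $G\in\alpha$,*
2. *$G\le\beta$ iff $G\le H$ for some $H\in\beta$,*
3. *if $\alpha\le\beta$, then ${\sim_\alpha}\subseteq{\sim_\beta}$.*

*Proof.* Suppose $\alpha\le\beta\le\alpha$ and $G\in\alpha$. Then $G\supseteq H\supseteq G'$ for some $H\in\beta$ and $G'\in\alpha$. Since $\alpha$ is a view, $G=G'=H$. Hence $\alpha\subseteq\beta$, and symmetrically $\beta\subseteq\alpha$. The other statements are immediate from Definition 2. $\Box$

## Syntax and Semantics

A *signature* $\Sigma$ is any set of symbols $\mathsf K_\alpha$ and $\mathsf C_\alpha$, where $\alpha$ ranges over views. The subscripts that occur in $\Sigma$ are the *views of $\Sigma$*. Language $\Phi_\Sigma$ is generated by
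$$\varphi ::= p\mid\neg\varphi\mid\varphi\to\varphi\mid \mathsf M\varphi\qquad(\mathsf M\in\Sigma).$$
The other Boolean connectives and the constants $\top,\bot$ are abbreviations. The length of a formula includes the agent names in its subscripts. The language of Naumov and Ros has signature $\Sigma_0=\{\mathsf K_a,\mathsf C_a\mid a\in\mathcal A\}$.

We call $\mathsf K_\alpha\varphi$ and $\mathsf C_\alpha\varphi$ *modal formulae* with *view* $\alpha$ and *body* $\varphi$.

**Definition 3.** For $w\in W$ and $m\in M_w$, let $(w,m)\Vdash p$ if $m\in\pi_w(p)$. Boolean connectives are classical. For a modal formula $\mu$ with view $\alpha$, let $(w,m)\Vdash\mu$ if every state $u\sim_\alpha w$ *respects* $\mu$, where

1. $u$ respects $\mathsf K_\alpha\varphi$ if $\varphi$ is true under all meanings of $u$,
2. $u$ respects $\mathsf C_\alpha\varphi$ if $\varphi$ has the same truth value under all meanings of $u$.

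For $\Sigma_0$, this is the original semantics. The truth value of a Boolean combination of modal formulae does not depend on the meaning, so we may speak of its truth in a state.

**Definition 4.** A formula is *$\alpha$-stable* if it is a Boolean combination of $\top$, $\bot$, and modal formulae with views $\ge\alpha$.

Here $\alpha$ need not be a view of $\Sigma$. Item 3 of Lemma 1 gives the following.

**Lemma 2.** *An $\alpha$-stable formula has one truth value across all states and meanings of any $\sim_\alpha$-class.* $\Box$

## Engineers Ann and Ben

Suppose that Ann and Ben receive the message $p$: "the impulse is below 4". It has a metric meaning and an English meaning. Four pound-force seconds is about 17.8 newton-seconds. Let the possible impulses, in newton-seconds, be 1, 2, 3, 10, and 12. The two meanings disagree on $p$ exactly in states 10 and 12. Assume that the engineers' information is as follows.

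| Agent | Indistinguishability classes |
|---|---|
| Ann ($a$) | $\{1\}$, $\{2,12\}$, $\{3,10\}$ |
| Ben ($b$) | $\{1,2\}$, $\{3,12\}$, $\{10\}$ |

In state 3, neither engineer comprehends the message. By pooling their information they exclude both 10 and 12, so $\mathsf C_{ab}\,p$ is true.

In state 1, both engineers comprehend the message. However, Ben cannot exclude state 2, in which Ann cannot exclude state 12. Thus, $\mathsf C_{a+b}\,p$ is false. Iterating individual comprehension does not reveal this failure, because formulae such as $\mathsf C_b\mathsf C_a p$ are true in every model.

## Literature Review

The closest work is Naumov and Ros (2021), from which we take the semantics and five of our axioms. Halpern and Kets (2014) study a different form of ambiguity, in which each agent has her own interpretation of the variables.

For distributed and common knowledge, see Fagin et al. (1995). Halpern and Moses (1992) establish the NP, PSPACE, and EXPTIME bounds for the standard languages of knowledge. Our $\mathsf K_\alpha$ is the common distributed knowledge of Baltag and Smets (2020). Shi (2025) axiomatizes arbitrary nestings of the two group operations, and Ågotnes (2026) axiomatizes common belief without individual belief. None of these languages contains comprehension.

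Comprehension can be written as $\mathsf K_\alpha(\Box\varphi\vee\Box\neg\varphi)$, where $\Box$ ranges over the meanings of the current state. This translation offers another route to decidability, but it does not supply axioms in the language without $\Box$. It also relates comprehension to noncontingency. Our Absorption axiom is modeled on the introspection axioms for that modality (Kuhn 1995; Fan, Wang, and van Ditmarsch 2015). Ding and Yang (2026) give a general axiomatization method for compound modalities that satisfy a convexity principle, and for their duals. Neither comprehension nor its negation satisfies this principle.

We use several familiar techniques. Treating group relations as primitive and repairing the structure afterwards goes back to Fagin, Halpern, and Vardi (1992). Our repair uses additive secret sharing. Lemma 9 uses the standard separation of an element from a Boolean subalgebra by two ultrafilters. The Induction rule is similar in spirit to the common knowledge axiom of Herzig and Perrotin (2020). The algorithms adapt type elimination (Pratt 1979) and depth-first search for witnesses (Ladner 1977; Halpern and Moses 1992). The lower bounds use the usual encoding of one relation by two equivalence relations.

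## Undefinability of Group Comprehension

We first show that group comprehension cannot be obtained by adding group knowledge to the original language.

**Theorem 1.** *For distinct agents $a$ and $b$, formula $\mathsf C_{ab}\,p$ is not equivalent to any formula that uses only modalities $\mathsf K_\alpha$ for views $\alpha$ and $\mathsf C_c$ for agents $c$.*

*Proof.* Take a two-meaning model with six states, divided into four cells: $X_1=\{x_1,x_1'\}$, $X_2=\{x_2,x_2'\}$, $\{y_1\}$, and $\{y_2\}$. The classes of $a$ are $X_1\cup\{y_1\}$ and $X_2\cup\{y_2\}$. The classes of $b$ are $X_1\cup\{y_2\}$ and $X_2\cup\{y_1\}$. Every other agent has a single class. Let $\pi_{x_i}(p)=\{0,1\}$, $\pi_{x_i'}(p)=\varnothing$, and $\pi_{y_i}(p)=\{0\}$. All other variables are false everywhere.

Each $\sim_\alpha$-class is a union of cells, and $p$ takes both values in each cell. Each class of an individual agent contains $y_1$ or $y_2$. By induction, each formula of the restricted language is therefore equivalent in this model to $\top$, $\bot$, $p$, or $\neg p$. None of these distinguishes $(x_1,0)$ from $(y_1,0)$. But the $\sim_{ab}$-classes are the cells, so $\mathsf C_{ab}\,p$ is true in $x_1$ and false in $y_1$. $\Box$

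## Axioms

Fix a signature $\Sigma$. The axioms of system $L_\Sigma$ are the propositional tautologies and those instances of the following schemata that belong to $\Phi_\Sigma$.

1. Truth: $\mathsf K_\alpha\varphi\to\varphi$.
2. Distributivity: $\mathsf K_\alpha(\varphi\to\psi)\to(\mathsf K_\alpha\varphi\to\mathsf K_\alpha\psi)$.
3. Introspection: $\chi\to\mathsf K_\alpha\chi$, where $\chi$ is $\alpha$-stable.
4. Comprehension of Negation: $\mathsf C_\alpha\varphi\to\mathsf C_\alpha\neg\varphi$.
5. Comprehension of Implication: $\mathsf C_\alpha\varphi\to(\mathsf C_\alpha\psi\to\mathsf C_\alpha(\varphi\to\psi))$.
6. Comprehension of Modality: $\mathsf C_\alpha\mu$, where $\mu$ is a modal formula.
7. Incomprehensible: $\mathsf C_\alpha(\mathsf C_\beta\varphi\to\varphi)$.
8. Absorption: $\chi\to\mathsf C_\alpha(\chi\vee\varphi)$, where $\chi$ is $\alpha$-stable.

The Absorption axiom says that a disjunction is unambiguous when one disjunct is true throughout the relevant class. The Incomprehensible axiom will do for $\mathsf C$ what the Truth axiom does for $\mathsf K$: it ensures that a state respects the modal formulae true in it.

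The inference rules, also restricted to $\Phi_\Sigma$, are Modus Ponens, Necessitation, and Congruence,
$$\frac{\varphi,\quad\varphi\to\psi}{\psi}\qquad\frac{\varphi}{\mathsf K_\alpha\varphi}\qquad\frac{\varphi\leftrightarrow\psi}{\mathsf C_\alpha\varphi\to\mathsf C_\alpha\psi},$$
and two forms of Induction, in which each $\chi_G$ must be $G$-stable:
$$\frac{\chi\leftrightarrow\chi_G\ \text{ for each }G\in\alpha}{\chi\to\mathsf K_\alpha\chi}\qquad\frac{\chi\leftrightarrow\chi_G\ \text{ for each }G\in\alpha}{\chi\to\mathsf C_\alpha(\chi\vee\varphi)}.$$
Unlike the usual induction axiom, this rule does not require the modalities $\mathsf K_G$ to be in the language.

System $L^-_\Sigma$ is $L_\Sigma$ without Induction. For either system, $X\vdash\varphi$ means that $\varphi$ follows by Modus Ponens from $X$ and the theorems.

The system of Naumov and Ros has Modus Ponens, Necessitation, the tautologies, axioms 1, 2, 4, 5, and 7 for $\Sigma_0$, and five further axioms:
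$$\neg\mathsf K_a\varphi\to\mathsf K_a\neg\mathsf K_a\varphi,\qquad\mathsf K_a\varphi\to\mathsf C_a\varphi,\qquad\mathsf C_a\varphi\to\mathsf K_a\mathsf C_a\varphi,$$
$$\mathsf K_a(\varphi\leftrightarrow\psi)\to(\mathsf C_a\varphi\to\mathsf C_a\psi),\qquad\mathsf C_a\mathsf C_b\varphi.$$

**Lemma 3.** *Each theorem of $L^-_{\Sigma_0}$ is provable in the system of Naumov and Ros without the axiom $\mathsf C_a\mathsf C_b\varphi$.*

*Proof.* Congruence follows from Necessitation and the fourth displayed axiom. Since $\mathsf C_a\varphi$ is provably equivalent to $\mathsf K_a\mathsf C_a\varphi$, each $a$-stable formula is equivalent to a Boolean combination of $\mathsf K_a$-formulae. Thus, Introspection follows in S5. For an $a$-stable $\chi$, we obtain $\chi\to\mathsf K_a(\chi\vee\varphi)$, and hence Absorption.

Let $\mu$ be a modal formula with view $b$. Introspection and the second displayed axiom give $\mu\to\mathsf C_b\mu$ and $\neg\mu\to\mathsf C_b\neg\mu$. Hence $\vdash\mathsf C_b\mu$ by Comprehension of Negation and Congruence. Therefore $\vdash(\mathsf C_b\mu\to\mu)\leftrightarrow\mu$. The Incomprehensible axiom and Congruence now give $\vdash\mathsf C_a\mu$. $\Box$

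## Soundness

Truth, Distributivity, and the first three rules are sound directly by Definition 3. Two lemmas cover the rest.

**Lemma 4.** *Axioms 4–7 are valid.*

*Proof.* Fix a state $u$. The formulae whose value in $u$ does not depend on the meaning include all modal formulae and are closed under Boolean connectives. This proves axioms 4–6. They also include $\mathsf C_\beta\varphi\to\varphi$. Indeed, if $\mathsf C_\beta\varphi$ is false in $u$, then the implication is true under all meanings. Otherwise $u$ respects $\mathsf C_\beta\varphi$, so neither side of the implication depends on the meaning. $\Box$

**Lemma 5.** *Introspection and Absorption are valid, and Induction preserves validity.*

*Proof.* If $\chi$ has one truth value across the states and meanings of each $\sim_\alpha$-class, then $\chi\to\mathsf K_\alpha\chi$ and $\chi\to\mathsf C_\alpha(\chi\vee\varphi)$ are true everywhere. By Lemma 2, this applies to $\alpha$-stable formulae. If the premises of Induction are valid, then the same lemma makes $\chi$ constant on each $\sim_G$-class for each $G\in\alpha$. Hence $\chi$ is constant on each $\sim_\alpha$-class. $\Box$

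**Theorem 2.** *Each theorem of $L_\Sigma$ is true under every meaning in every state of every model.* $\Box$

## Networks and Types

We will construct labeled graphs first and convert them into models afterwards.

**Definition 5.** A *network* is an undirected graph on a nonempty set $W$ of states, without loops but possibly with parallel edges, together with sets $\pi_w(p)\subseteq\{0,1\}$. Each edge is labeled with a view. We write $w\approx_\alpha u$ if $w$ and $u$ are joined by a possibly empty path whose labels are all $\le\alpha$. A network is *plain* if all its labels are groups.

Formulae are evaluated in a network by Definition 3, with $M_w=\{0,1\}$ and with $\approx_\alpha$ in place of $\sim_\alpha$.

**Lemma 6.** *For each plain network with set of states $W$, there are a two-meaning model and a surjection $h$ from its states onto $W$ such that $(x,i)$ and $(h(x),i)$ satisfy the same formulae of $\Phi_\Sigma$. If $W$ and the set $\Gamma$ of groups belonging to views of $\Sigma$ are finite, then the model has $|W|^e$ states, where $e=1+\sum_{G\in\Gamma}(|G|-1)$.*

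*Proof.* Let $Z$ be an abelian group with at least $|W|$ elements, and with exactly $|W|$ elements if $W$ is finite. For each $G\in\Gamma$, choose $c_G:W\to Z$ so that $c_G(w)=c_G(u)$ iff $w\approx_G u$.

A state of the model is a pair $(w,f)$, where $w\in W$ and $f$ assigns an element of $Z$ to each pair $(G,a)$ with $a\in G\in\Gamma$, subject to
$$\sum_{a\in G}f(G,a)=c_G(w)\quad\text{for each }G\in\Gamma.\tag{1}$$
Let $(w,f)\sim_a(u,g)$ if $f(G,a)=g(G,a)$ whenever $a\in G\in\Gamma$. Give $(w,f)$ the valuation of $w$, and put $h(w,f)=w$. Surjectivity and the number of states follow from (1). For $G\in\Gamma$, we have two properties.

*Forth.* If $(w,f)\sim_G(u,g)$, then $c_G(w)=c_G(u)$ by (1). Thus $w\approx_G u$.

*Back.* If $(w,f)$ is a state and $w\approx_G u$, then $(w,f)\sim_G(u,g)$ for some $g$. To define $g$, consider each $H\in\Gamma$. If $H\subseteq G$, then $c_H(w)=c_H(u)$, and we keep the values $f(H,\cdot)$. Otherwise, we change $f(H,b)$ for one agent $b\in H\setminus G$ so that the sum becomes $c_H(u)$.

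Both properties extend along paths to each view $\alpha$ of $\Sigma$. For the second one, note that each edge with label $\le\alpha$ is an $\approx_G$-step for some $G\in\alpha$, by plainness and item 2 of Lemma 1. Hence $h$ maps each $\sim_\alpha$-class onto an $\approx_\alpha$-class. The lemma follows by induction on formulae. $\Box$

To *subdivide* an edge labeled $\alpha$ is to replace it with a path between the same endpoints whose labels are the groups of $\alpha$, each used at least once. The inner states of the path are new, and all variables are false in them under both meanings.

**Lemma 7.** *Subdividing any set of edges does not change any relation $\approx_\beta$ between the old states.*

*Proof.* A simple path between old states uses each replacement path entirely or not at all. By item 1 of Lemma 1, all labels of a replacement path are $\le\beta$ iff the replaced label is $\le\beta$. $\Box$

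Most of our networks will have descriptions of states as their states. Call a set $S\subseteq\Phi_\Sigma$ *closed* if it contains all subformulae of its members.

**Definition 6.** A *type* $t$ with closed *domain* $S$, or an *$S$-type*, consists of $S$ and two sets $t_0,t_1\subseteq S$ such that

1. for $\neg\varphi\in S$, we have $\neg\varphi\in t_i$ iff $\varphi\notin t_i$,
2. for $(\varphi\to\psi)\in S$, we have $(\varphi\to\psi)\in t_i$ iff $\varphi\notin t_i$ or $\psi\in t_i$,
3. $t_0$ and $t_1$ contain the same modal formulae, which are said to be *in* $t$,
4. $t$ respects each modal formula in $t$.

Here $t$ *respects* $\mathsf K_\alpha\varphi$ if $\varphi\in t_0\cap t_1$. It *respects* $\mathsf C_\alpha\varphi$ if $\varphi$ belongs to both or to neither of $t_0$ and $t_1$. A modal formula of $S$ that is not in $t$ is *missing* from $t$.

Restricting a type to a closed subset of its domain gives a type. We write $t\equiv_\alpha s$ if the domains of $t$ and $s$ contain the same modal formulae with views $\ge\alpha$, and $t$ and $s$ agree on these formulae. When the states of a network are types, we always take $\pi_t(p)=\{i\mid p\in t_i\}$.

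**Lemma 8.** *Suppose that the states of a network are types and*

1. *$t\equiv_\alpha s$ whenever an edge labeled $\alpha$ joins $t$ and $s$,*
2. *if a formula $\mu$ with view $\alpha$ is missing from a state $t$, then some state $s\approx_\alpha t$ does not respect $\mu$ as a type.*

*Then $(t,i)\Vdash\varphi$ iff $\varphi\in t_i$, for each state $t$ and each $\varphi$ in its domain.*

*Proof.* We use induction on $\varphi$, simultaneously for all states. Variables and Boolean connectives are immediate. Let $\mu$ be a modal formula with view $\alpha$ in the domain of $t$, and let $s\approx_\alpha t$. By condition 1, formula $\mu$ belongs to the domain of $s$, and it is in $s$ iff it is in $t$. By the induction hypothesis for the body of $\mu$, state $s$ respects $\mu$ in the sense of Definition 3 iff it does so as a type. Thus, if $\mu$ is in $t$, then it is true in $t$ by item 4 of Definition 6. If $\mu$ is missing from $t$, then it is false in $t$ by condition 2. $\Box$

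## Completeness

The first lemma of this section applies to both $L_\Sigma$ and $L^-_\Sigma$. A type is *canonical* if its domain is $\Phi_\Sigma$ and its two components are maximal consistent sets. By the Truth axiom, $(Y,Y)$ is a canonical type for each maximal consistent set $Y$.

Call $\chi$ *$\alpha$-persistent* if the system proves all formulae $\chi\to\mathsf K_\alpha\chi$ and $\chi\to\mathsf C_\alpha(\chi\vee\varphi)$ that belong to $\Phi_\Sigma$. Each $\alpha$-stable formula is $\alpha$-persistent.

**Lemma 9.** *Suppose that a formula $\mu$ with view $\alpha$ is missing from a canonical type $t$. Then there is a canonical type $s$ that does not respect $\mu$ and such that $s_1$ contains every $\alpha$-persistent member of $t_0$. In particular, $s\equiv_\alpha t$.*

*Proof.* First, let $\mu=\mathsf K_\alpha\varphi$. The set $\{\neg\varphi\}\cup\{\psi\mid\mathsf K_\alpha\psi\in t_0\}$ is consistent, since otherwise Necessitation and Distributivity would give $\mu\in t_0$. Extend it to a maximal consistent set $Y$, and take $s=(Y,Y)$. If $\chi\in t_0$ is $\alpha$-persistent, then $\mathsf K_\alpha\chi\in t_0$, so $\chi\in Y$.

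Next, let $\mu=\mathsf C_\alpha\varphi$, and put
$$B=\{\psi\mid\mathsf C_\alpha\psi\in t_0\}.$$
By axioms 4–6 and Congruence, $B$ contains all modal formulae and is closed under Boolean connectives and provable equivalence. In particular, $\top,\bot\in B$. By assumption, $\varphi\notin B$. Consider the set
$$X=\{\varphi\}\cup\{\neg\psi\mid\psi\in B\text{ and }\vdash\psi\to\varphi\}.$$
If $X$ were inconsistent, then $\varphi$ would imply a finite disjunction of members of $B$, each of which implies $\varphi$. Formula $\varphi$ would be equivalent to this disjunction and would belong to $B$. Hence $X$ extends to a maximal consistent set $s_0$.

The set $\{\neg\varphi\}\cup(s_0\cap B)$ is also consistent. Otherwise $\vdash\psi\to\varphi$ for some $\psi\in s_0\cap B$, because $s_0\cap B$ is closed under finite conjunctions. Then $\neg\psi\in X\subseteq s_0$, a contradiction. Extend this set to a maximal consistent set $s_1$. Since $B$ is closed under negation, $s_0$ and $s_1$ agree on $B$.

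We check that $s=(s_0,s_1)$ is a type. Its components agree on modal formulae, because these belong to $B$. If $\mathsf K_\beta\psi$ is in $s$, then $\psi\in s_0\cap s_1$ by the Truth axiom. If $\mathsf C_\beta\psi$ is in $s$, then the components agree on $\psi$, because $(\mathsf C_\beta\psi\to\psi)\in B$ by the Incomprehensible axiom.

Type $s$ does not respect $\mu$, since $\varphi\in s_0\setminus s_1$. If $\chi\in t_0$ is $\alpha$-persistent, then $\chi\vee\varphi\in B$. This disjunction belongs to $s_0$, and hence to $s_1$. Therefore $\chi\in s_1$.

In both cases, $s\equiv_\alpha t$ because modal formulae with views $\ge\alpha$ and their negations are $\alpha$-persistent. $\Box$

**Definition 7.** An *$\alpha$-chain* is a finite nonempty sequence of types in which any two consecutive members are related by $\equiv_G$ for some $G\in\alpha$. A set $T$ of $S$-types is *saturated* if, whenever a formula $\mu$ with view $\alpha$ is missing from $t\in T$, some $\alpha$-chain in $T$ leads from $t$ to a type that does not respect $\mu$.

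In the next two lemmas, $S$ is the set of subformulae of a formula of length $n$. There are at most $4^n$ types with this domain.

**Lemma 10.** *The set $T$ of restrictions to $S$ of the canonical types of $L_\Sigma$ is saturated.*

*Proof.* Let $\mu$ with view $\alpha$ be missing from $t\in T$. Let $R$ be the set of types reachable from $t$ by $\alpha$-chains in $T$. For $s\in R$ and $G\in\alpha$, consider the modal formulae of $S$ with views $\ge G$. Let $\delta_{s,G}$ be the conjunction of those that are in $s$ and of the negations of the others. The formula
$$\chi_G=\bigvee_{s\in R}\delta_{s,G}$$
is $G$-stable. For a canonical type $c$ with restriction $c|S$, and for $i\in\{0,1\}$,
$$\chi_G\in c_i\iff c|S\equiv_G s\text{ for some }s\in R\iff c|S\in R.\tag{2}$$
The last condition does not mention $G$. Taking $c=(Y,Y)$, we see that all formulae $\chi_G$ belong to the same maximal consistent sets $Y$. Thus, they are provably equivalent. Let $\chi$ be one of them. By the Induction rule, $\chi$ is $\alpha$-persistent.

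Choose a canonical type $c$ with $c|S=t$. Then $\chi\in c_0$ by (2). Lemma 9 gives a canonical type $d$ that does not respect $\mu$ and has $\chi\in d_1$. By (2), $d|S\in R$, as required. $\Box$

**Lemma 11.** *If $t$ belongs to a saturated set $T$ of $S$-types, then some two-meaning model with at most $4^{n^2}$ states has a state $x$ such that $t_0=\{\psi\in S\mid(x,0)\Vdash\psi\}$. If all groups occurring in $S$ are singletons, then $4^n$ states suffice.*

*Proof.* For each group $G$ occurring in $S$, join distinct types $s,s'\in T$ by an edge labeled $G$ whenever $s\equiv_G s'$. This plain network satisfies both conditions of Lemma 8. Apply Lemma 6 with the signature of the modalities occurring in $S$. Its exponent $e$ is at most $n$, and it equals 1 if all groups are singletons. $\Box$

**Theorem 3.** *Let $\Sigma$ be any signature. If a formula $\varphi\in\Phi_\Sigma$ of length $n$ is not provable in $L_\Sigma$, then it fails in a two-meaning model with at most $4^{n^2}$ states. If all groups in $\varphi$ are singletons, then $4^n$ states suffice.*

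*Proof.* Extend $\{\neg\varphi\}$ to a maximal consistent set $Y$. Apply Lemmas 10 and 11 to the restriction of $(Y,Y)$ to the subformulae of $\varphi$. $\Box$

## Strong Completeness

A system is *strongly complete* if each consistent set of formulae is satisfiable. A language is *compact* if a set of its formulae is satisfiable whenever all its finite subsets are. A sound system with finite derivations can be strongly complete only if its language is compact.

**Definition 8.** A signature $\Sigma$ is *tame* if each view $\alpha$ of $\Sigma$ contains a group $G$ with at least one of these properties:

1. each view $\beta$ of $\Sigma$ with $G\le\beta$ satisfies $\alpha\le\beta$,
2. there is no $\mathsf K_\beta\in\Sigma$ with $G\le\beta$.

A signature whose views are all groups is tame by item 1. A signature without knowledge is tame by item 2. Signature $\{\mathsf K_a,\mathsf C_a,\mathsf C_b,\mathsf C_{a+b}\}$ is also tame. Signatures $\{\mathsf K_a,\mathsf K_b,\mathsf C_{a+b}\}$ and $\{\mathsf C_a,\mathsf C_b,\mathsf K_{a+b}\}$ are not.

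**Lemma 12.** *If $\Sigma$ is tame, then each $L^-_\Sigma$-consistent set is satisfiable in a two-meaning model.*

*Proof.* Extend the set to a maximal consistent set $Y$. Form a network on all canonical types of $L^-_\Sigma$. For each view $\alpha$ of $\Sigma$, join distinct types by an edge labeled $\alpha$ whenever they are related by $\equiv_\alpha$. By Lemmas 9 and 8, all formulae of $Y$ are true in state $(Y,Y)$ under meaning 0.

We now make this network plain. For each view $\alpha$ of $\Sigma$, choose a group $G$ as in Definition 8. If it satisfies item 1, then change all labels $\alpha$ to $G$. Otherwise, subdivide each edge labeled $\alpha$ so that the first and the last edge of the new path are labeled $G$. By item 1 of Definition 8 and Lemma 7, relation $\approx_\beta$ between old states is unchanged for each view $\beta$ of $\Sigma$.

We claim that all formulae of $\Phi_\Sigma$ keep their truth values in the old states. The proof is by induction, and only the modal cases need attention. If $\mathsf K_\beta\in\Sigma$, then no edge between an old and a new state has a label $\le\beta$, by item 2 of Definition 8. Hence the $\approx_\beta$-class of an old state is unchanged. For $\mathsf C_\beta$, the class may gain new states. However, the two meanings of a new state agree on all variables, and therefore on all formulae. Thus, new states respect every formula $\mathsf C_\beta\psi$.

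This proves the claim, and Lemma 6 supplies the model. $\Box$

For the converse, it is convenient to treat both kinds of modality together. For each view $\gamma$ of $\Sigma$, choose one modality of $\Sigma$ with this view. For a variable $r$, define
$$[\gamma,r]\psi=\begin{cases}\mathsf K_\gamma(r\to\psi)&\text{if }\mathsf K_\gamma\text{ is chosen},\\ \mathsf C_\gamma(r\wedge\neg\psi)&\text{if }\mathsf C_\gamma\text{ is chosen}.\end{cases}$$
In the first case, say that $r$ *marks* a state *for $\gamma$* if $r$ is true under some meaning of that state. In the second case, say so if $r$ is true under some but not all of its meanings. Definition 3 gives the next lemma, for networks as well as for models.

**Lemma 13.** *Let $\psi$ be a Boolean combination of modal formulae and constants. Then $[\gamma,r]\psi$ is true in a state iff $\psi$ is true in each state of its $\gamma$-class that $r$ marks for $\gamma$.* $\Box$

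To *place* $r$ on a set $U$ of states of a network is to put $\pi_u(r)=\{0\}$ for $u\in U$ and $\pi_u(r)=\varnothing$ elsewhere. Then $r$ marks exactly the states of $U$, whichever modalities are chosen.

**Lemma 14.** *If $\Sigma$ is not tame, then $\Phi_\Sigma$ is not compact.*

*Proof.* Let $\alpha=\{G_0,\dots,G_{k-1}\}$ violate Definition 8, and let $\mathsf M\in\Sigma$ have view $\alpha$. For each $G\in\alpha$, there are a modality $\mathsf K_{\beta_G}\in\Sigma$ and a view $\gamma_G$ of $\Sigma$ such that
$$G\le\beta_G,\qquad G\le\gamma_G,\qquad\alpha\not\le\gamma_G.$$
Take distinct variables $q,p_0,p_1,\dots$, and define
$$\sigma_{G,i}=\neg[\gamma_G,p_i]\bot,\qquad d_i=\bigvee_{G\in\alpha}\sigma_{G,i},\qquad e_i=\bigwedge_{G\in\alpha}\ \bigvee_{j<i+k}\sigma_{G,j}.$$
Formula $\sigma_{G,i}$ is $G$-stable. It says that $p_i$ marks some state of the current $\gamma_G$-class. Let $X$ consist of $d_0$, $\neg\mathsf Mq$, and all formulae
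$$\mathsf K_{\beta_{H_1}}\cdots\mathsf K_{\beta_{H_\ell}}(d_i\to e_i\wedge q),\qquad i,\ell\ge0,\quad H_1,\dots,H_\ell\in\alpha.\tag{3}$$

*Set $X$ is unsatisfiable.* Suppose it is true at $(w,m)$. Each state of the $\sim_\alpha$-class of $w$ is reached from $w$ by one or more $\sim_H$-steps with $H\in\alpha$. All states have meanings, so (3) makes each implication $d_i\to e_i\wedge q$ true under every meaning throughout this class.

If a state $u$ of the class satisfies some $d_i$, then it satisfies $e_i$. Hence, for each $H\in\alpha$, it satisfies some $\sigma_{H,j}$. By Lemma 2, every state $v\sim_H u$ then satisfies $\sigma_{H,j}$, and so $d_j$. Starting from $d_0$ in $w$, we conclude that each state of the class satisfies some $d_i$. Thus, $q$ is true under all meanings throughout the class, contrary to $\neg\mathsf Mq$.

*Each finite subset of $X$ is satisfiable.* Choose $N$ so that the subset uses (3) only with $i\le N$. Take the plain network on the natural numbers in which $j$ and $j+1$ are joined by an edge labeled $G_{j\bmod k}$. Place each $p_j$ on $\{j\}$. Let $\pi_{N+k}(q)=\{0\}$, and let $\pi_j(q)=\{0,1\}$ for all other $j$.

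Since $\alpha\not\le\gamma_G$, any $k$ consecutive edges include one whose label is not $\le\gamma_G$. So, if $i\le N$ and $d_i$ is true in state $j$, then $j<i+k\le N+k$. In that case, $q$ is true under both meanings of $j$. Formula $e_i$ is true there too, because $j$ satisfies $\sigma_{G,j}$ for every $G\in\alpha$. Thus, the required formulae (3) are true everywhere. State 0 also satisfies $d_0$ and $\neg\mathsf Mq$. Lemma 6 gives a model. $\Box$

**Theorem 4.** *For each signature $\Sigma$, the following are equivalent:*

1. *$\Sigma$ is tame,*
2. *$L^-_\Sigma$ is strongly complete with respect to two-meaning models,*
3. *$\Phi_\Sigma$ is compact.*

*Proof.* Item 1 implies item 2 by Lemma 12. Item 2 implies item 3 by Theorem 2. Item 3 implies item 1 by Lemma 14. $\Box$

In particular, axioms 4–8 with the tautologies, Modus Ponens, and Congruence are strongly complete for individual, distributed, and common comprehension together.

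## Complexity

Throughout this section, the input is a formula $\varphi\in\Phi_\Sigma$ of length $n$, and $S$ is its set of subformulae. By Theorem 2 and Lemmas 10 and 11,
$$\varphi\text{ is satisfiable iff }\varphi\in t_0\text{ for some member }t\text{ of a saturated set of }S\text{-types}.\tag{4}$$

**Lemma 15.** *Satisfiability is in EXPTIME for each signature.*

*Proof.* Start with all $S$-types. Repeatedly delete a type that lacks, within the current set, one of the chains required by Definition 7. There are at most $4^n$ rounds, each consisting of reachability tests in graphs with at most $4^n$ vertices. No member of a saturated set is ever deleted, and the final set is saturated. Now apply (4). $\Box$

**Definition 9.** A *fork* of $\Sigma$ is a triple $\alpha,\beta,\gamma$ of views of $\Sigma$ such that $\alpha$ and $\beta$ are incomparable, $\alpha\le\gamma$, and $\beta\le\gamma$.

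**Lemma 16.** *If $\Sigma$ has no fork, then satisfiability is in PSPACE. If $\Sigma$ has finitely many views and they are linearly ordered, then it is in NP.*

*Proof.* For a closed set $U\subseteq S$ and any view $\beta$, let $U^\beta$ consist of all subformulae of those modal formulae of $U$ whose views are $\ge\beta$. For a $U$-type $t$, let $t^\beta$ be its restriction to $U^\beta$. Note that $t\equiv_\beta t^\beta$.

We define a nondeterministic procedure $\mathrm{Check}(t,\alpha)$. Here $t$ is a type with domain $U\subseteq S$, and $\alpha$ is either a view or a symbol $*$ that lies below no view.

> For each formula $\mu$ missing from $t$ whose view $\beta$ satisfies $\alpha\not\le\beta$, guess a $\beta$-chain of $U^\beta$-types from $t^\beta$ to a type that does not respect $\mu$. Call $\mathrm{Check}(s,\beta)$ for each member $s$ of the chain. Accept if all these calls accept.

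The algorithm guesses an $S$-type $t$ with $\varphi\in t_0$ and runs $\mathrm{Check}(t,*)$.

*Space.* Suppose that a call with second argument $\alpha\ne*$ and domain $U$ makes a call with second argument $\beta$. Either $\beta<\alpha$, or the two views are incomparable. In the latter case, $U^\beta\subsetneq U$. Indeed, a longest formula $\nu$ of $U$ is a modal formula with view $\ge\alpha$, by the way $U$ was formed. If $\nu\in U^\beta$, then its view is also $\ge\beta$ by maximality of its length, which gives a fork.

Domains never grow, and at most $n$ views occur in $\varphi$. Hence the recursion depth is $O(n^2)$. A chain needs at most $4^n$ members and can be generated one member at a time. The algorithm therefore uses polynomial space.

*Satisfiable formulae are accepted.* Let $T$ be a saturated set given by (4). Any call on a restriction of a member of $T$ can use the restriction of a chain from Definition 7. Its recursive calls are again on restrictions of members of $T$. Since the depth is bounded, these choices give an accepting run.

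*Accepted formulae are satisfiable.* Fix an accepting run. Let $T$ consist of all restrictions, to closed subsets, of the first arguments of its calls. For each group $G$, join distinct members of $T$ by an edge labeled $G$ whenever they are related by $\equiv_G$. By Lemmas 8 and 6, it suffices to verify condition 2 of Lemma 8.

**Claim.** *For each $t\in T$ and each view $\beta$, we have $t\approx_\beta t^\beta$.*

*Proof of Claim.* Let $U$ be the domain of $t$, and let $V$ be a closed set with $U^\beta\subsetneq V\subseteq U$. Take a longest formula $\nu\in V\setminus U^\beta$. It is not a modal formula with view $\ge\beta$. By item 1 of Lemma 1, there is $G\in\beta$ such that $\nu$ is not a modal formula with view $\ge G$. Nor is $\nu$ a proper subformula of a member of $V$, because every longer member belongs to the closed set $U^\beta$. Hence $U^\beta\subseteq V^G\subsetneq V$. The restrictions of $t$ to $V$ and to $V^G$ are joined by an edge labeled $G$. Starting with $V=U$ and repeating this step, we reach $t^\beta$. $\Box$

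By the claim, whenever a call on $t$ makes the call $\mathrm{Check}(s,\beta)$, we have $t\approx_\beta s$.

We now verify condition 2 for the first argument of each call $\mathrm{Check}(t,\alpha)$, by induction on its distance from the initial call. Let $\mu$ with view $\beta$ be missing from $t$. If $\alpha\not\le\beta$, then the last member of the guessed chain is the required state. If $\alpha\le\beta$, let $t'$ be the first argument of the parent call. Then $t'\approx_\alpha t$, so $t'\approx_\beta t$. By the definition of the edges, $\mu$ is missing from $t'$, and the induction hypothesis applies.

Finally, let $\mu$ be missing from the restriction of such a type $t$ to a closed set $V$. Take the path just found for $t$, and restrict each type on it to the intersection of its domain with $V$. Consecutive types become equal or remain joined by an edge with the same label. The last type still does not respect $\mu$. Thus, condition 2 holds throughout $T$.

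The first statement follows because nondeterministic polynomial space equals PSPACE (Savitch 1970).

*Linearly ordered views.* In this case there is no fork, and the second argument strictly decreases along nested calls after the initial one. The depth is therefore bounded by a constant. For a view $\beta$ of $\Sigma$, consider the sets of views of $\Sigma$ that are $\ge G$, one set for each $G\in\beta$. These sets are nested, and their intersection consists of the views of $\Sigma$ that are $\ge\beta$. So $\equiv_G$ coincides with $\equiv_\beta$ for some $G\in\beta$. Each $\beta$-chain can then be replaced with its two endpoints. Thus, each call needs at most $2n$ recursive calls, and the algorithm runs in nondeterministic polynomial time. $\Box$

For the lower bounds, we use two facts about the basic modal language with one operator $\Box$, interpreted over arbitrary Kripke models. Satisfiability is PSPACE-hard (Ladner 1977). It is EXPTIME-hard to decide, given $\theta$ and $\eta$, whether some Kripke model makes $\theta$ true in all worlds and $\eta$ true in some world (Spaan 1993; see also Blackburn, de Rijke, and Venema 2001, Section 6.8).

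Call a fork $\alpha,\beta,\gamma$ *uniform* if $\Sigma$ contains all of $\mathsf K_\alpha,\mathsf K_\beta,\mathsf K_\gamma$ or all of $\mathsf C_\alpha,\mathsf C_\beta,\mathsf C_\gamma$.

**Lemma 17.** *If $\Sigma$ has two incomparable views, then satisfiability is PSPACE-hard. If $\Sigma$ has a uniform fork, then it is EXPTIME-hard.*

*Proof.* Let $\alpha$ and $\beta$ be incomparable views of $\Sigma$, and let $r_1,r_2$ be fresh variables. Define a translation of basic modal formulae that commutes with Boolean connectives and satisfies
$$p'=[\alpha,p]\bot,\qquad(\Box\theta)'=[\alpha,r_1][\beta,r_2]\theta'.$$
It increases length linearly.

Each model or network determines a *derived* Kripke model on its states. Variable $p$ is true in $w$ if $p'$ is. State $v$ is a successor of $w$ if $r_2$ marks $v$ for $\beta$ and some state that $r_1$ marks for $\alpha$ lies in both the $\alpha$-class of $w$ and the $\beta$-class of $v$. By Lemma 13 and induction, $\theta$ is true in a world of the derived model iff $\theta'$ is true in the same state. Thus, if $\theta'$ is satisfiable, then so is $\theta$.

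Conversely, take a Kripke model with worlds $V$ and relation $R$. Form a network on the disjoint union of $V$ and $R$. Join each pair $(x,y)\in R$ to $x$ by an edge labeled $\alpha$ and to $y$ by an edge labeled $\beta$. Place $r_1$ on $R$, place $r_2$ on $V$, and place each other variable on the set of worlds where it is false. Subdivide all edges to make the network plain.

By Lemma 7 and incomparability, the old states in the $\alpha$-class of $x\in V$ are $x$ and the pairs $(x,y)\in R$. The old states in the $\beta$-class of $y\in V$ are $y$ and the pairs $(x,y)\in R$. New states are unmarked. Hence the original Kripke model is a generated submodel of the derived one, and $\theta'$ is true in $x\in V$ iff $\theta$ was. Together with Lemma 6, this proves the first statement.

Now let $\alpha,\beta,\gamma$ be a uniform fork. Choose modalities of the same kind for these three views, so that marking means the same for all of them. Given $\theta$ and $\eta$, consider
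$$[\gamma,r_2]\theta'\ \wedge\ \neg[\gamma,r_2]\neg\eta'.\tag{5}$$
If (5) is true in a state, consider the states of its $\gamma$-class that are marked by $r_2$. Since $\alpha,\beta\le\gamma$, they form a generated submodel of the derived model. In this submodel, $\theta$ is true everywhere and $\eta$ is true somewhere.

Conversely, given a Kripke model with these two properties, build the network above, but also join any two distinct members of $V$ by an edge labeled $\gamma$ before subdividing. We have $\gamma\not\le\alpha$ and $\gamma\not\le\beta$, so the description of the $\alpha$- and $\beta$-classes is unaffected. Formula (5) is true in each state of $V$, and Lemma 6 gives a model. $\Box$

Propositional satisfiability is NP-hard, so the last three lemmas yield the following.

**Theorem 5.** *For each signature $\Sigma$, satisfiability of formulae of $\Phi_\Sigma$ is in EXPTIME. It is*

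1. *NP-complete if $\Sigma$ has finitely many views and they are linearly ordered,*
2. *PSPACE-complete if $\Sigma$ has two incomparable views and no fork,*
3. *EXPTIME-complete if $\Sigma$ has a uniform fork.* $\Box$

These cases cover every finite signature that contains $\mathsf K_\alpha$ for all its views or $\mathsf C_\alpha$ for all its views. For example, satisfiability is PSPACE-complete for $\{\mathsf C_a,\mathsf C_b,\mathsf C_{ab}\}$. It is EXPTIME-complete for both $\{\mathsf C_a,\mathsf C_b,\mathsf C_{a+b}\}$ and $\{\mathsf C_{ab},\mathsf C_{ac},\mathsf C_a\}$.

**Corollary 1.** *The system of Naumov and Ros, even without the axiom $\mathsf C_a\mathsf C_b\varphi$, is strongly complete with respect to two-meaning models. Each unprovable formula of length $n$ fails in such a model with at most $4^n$ states. The system is decidable, and its satisfiability problem is NP-complete for one agent and PSPACE-complete for two or more.*

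*Proof.* Signature $\Sigma_0$ is tame, so strong completeness follows from Lemma 3 and Theorem 4. An unprovable formula is therefore invalid. It is unprovable in $L_{\Sigma_0}$ by Theorem 2, and Theorem 3 gives the finite model. The system is sound (Naumov and Ros 2021), so provability coincides with validity. Distinct agents are incomparable and $\Sigma_0$ has no fork, so Theorem 5 gives the remaining statements. $\Box$

## Conclusion

We have extended the completeness theorem of Naumov and Ros to every selection of individual, distributed, and common modalities of knowledge and comprehension. Finite models with two meanings per state always suffice for weak completeness, and strong completeness is possible exactly for tame signatures. As a special case, the original system has the finite model property and is decidable.

Theorem 5 does not give the exact complexity in two cases. For infinitely many linearly ordered views, Lemma 16 gives only an upper bound of PSPACE. For signatures that have forks but no uniform fork, the problem is PSPACE-hard and in EXPTIME. We leave these cases open.
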